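# Efficient Mean Estimation with Pure Differential Privacy via a Convex Spectral Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Hopkins, Kamath, and Majid that $\tilde O(d)$ samples suffice to estimate the mean of a bounded-covariance distribution on $\mathbb R^d$ in polynomial time under *pure* differential privacy. We recover the whole theorem, including its dependence on the failure probability and its tolerance of adversarial corruptions.

The proof rests on one score function: the top eigenvalue of a second-moment matrix, minimized over ways of pulling the data points toward the origin at a linear cost. Its convexity and sensitivity can be read off its formula, and its accuracy follows from a three-term vector identity. Each draw from the resulting exponential mechanism halves the radius of a ball containing the mean. No sum-of-squares proofs, duality, or rounding are needed.

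## 1 Introduction

*Private mean estimation* asks for the expectation of a distribution on $\mathbb R^d$, computed from samples without revealing much about any one of them. Under pure differential privacy and bounded covariance, clipping the samples and adding noise takes about $d^{3/2}$ samples, while an exponential-time search takes only about $d$ [KSU20]. Hopkins, Kamath, and Majid [HKM22] achieved $\tilde O(d)$ samples in polynomial time. Their proof, and the later one in [HKMN23], build the exponential mechanism on a Sum of Squares (SoS) relaxation. We ask:

> *Is there a score function for this problem whose privacy, accuracy, and tractability can all be checked directly?*

We show that there is. To state the result, call two datasets in $(\mathbb R^d)^n$ *neighbors* if they differ in one entry.

**Definition 1.1 (Pure differential privacy [DMNS06]).** A randomized algorithm $A$ is $\varepsilon$-DP if $\Pr[A(X)\in S]\le e^\varepsilon\Pr[A(X')\in S]$ for all neighbors $X,X'$ and all events $S$.

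An *$\eta$-corrupted sample* from $D$ consists of $n$ independent draws, of which an adversary who sees them all replaces at most $\eta n$.

**Theorem 1.2 (Main Theorem: Theorems 4.1 and 5.1 combined).** *There is an absolute constant $C$ such that the following holds. Let $n,d\in\mathbb N$, $R\ge2$, and $\alpha,\varepsilon,\beta\in(0,1]$, and put $T=\lceil\log_2(12d^3/\alpha)\rceil$. There is a polynomial-time $\varepsilon$-DP algorithm with this guarantee. Let $D$ have mean $\mu$ with $\|\mu\|\le R$ and covariance $\preceq I$, and let $0\le\eta\le1/2000$. Given an $\eta$-corrupted sample from $D$, the algorithm outputs $\hat\mu$ with*
$$\|\hat\mu-\mu\|\le\alpha+3000\sqrt\eta$$
*with probability at least $1-\beta$, provided that*
$$n\ \ge\ C\left(\frac{T\,(d+\log(T/\beta))}{\alpha^2\varepsilon}+\frac{d\log R}{\varepsilon}\right)=\tilde O\left(\frac{d+\log(1/\beta)}{\alpha^2\varepsilon}+\frac{d\log R}{\varepsilon}\right).$$

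As in [HKM22], $\tilde O$ hides logarithms of $d$ and $1/\alpha$. Theorem 1.2 implies the main theorem of that paper, whose bound has a further term $\min(d,\log R)\log(1/\beta)/\varepsilon$. The algorithm is not told $\eta$, and its running time depends on $R$ only through $\log R$.

The parameter ranges lose nothing. Constant upper bounds on $\varepsilon$ and $\eta$ are needed in [HKM22] too: the first because of the non-private lower bound, and the second as stated in its remarks on robustness. If $\alpha\ge R$, output $0$. Otherwise, replacing $R$ by $\max(R,2)$ and $\alpha$ by $\min(\alpha,1)$ stays within the bound of [HKM22].

**What the proof uses.** We import the log-concave sampler that [HKM22] also uses, polynomial-time convex minimization, and two textbook concentration inequalities. We use no result about robust or private mean estimation.

### 1.1 Related Work

| Proof | Score | Why the score is accurate | How the score is used |
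|---|---|---|---|
| [HKM22] | SoS relaxation of a count of outliers in a direction | Concentration of an SDP, and a rounding analysis | Log-concave sampling within gradient descent, with private halting, distance search, and sign selection |
| [HKMN23] | SoS relaxation of the number of samples to be changed | SoS analysis of a robust estimator | A purpose-built sampler for quasi-convex scores |
| This paper | Formula (1) | Identity (2) | Log-concave sampling on shrinking balls |

*Table 1: The ingredients of three proofs.*

The reduction from privacy to robustness in [HKMN23, AUZ23] has a short analysis but is not efficient in general. Its SoS implementation in [HKMN23] already recovers the theorem of [HKM22] with slightly better sample complexity, so our claim concerns the proof rather than the bound. Chen, Sridharan, and Steurer [CSS26] extend the SoS approach to sparse and list-decodable means. Lowy [Low26] combines jointly convex programs with shrinking domains for pure-DP heavy-tailed optimization. His rates depend on moments of the Euclidean norm, and do not give $\tilde O(d)$ samples under bounded covariance.

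Several of our steps are borrowed.

- From [HKM22] we keep the coarse and fine phases, the use of a convex program as a score, the sensitivity argument that zeroes one variable, and the lazy implementation of a discrete exponential mechanism. Shrinking balls appear there and in [BDKU20].
- That a reweighted second moment measures distance to the mean is central to [CDG19]; see also the spectral centers of [HLZ20]. Operator norms of residuals that are linear in the weights appear in [SCV18], and a linear cost for deleted weight appears in [LDV20].
- Spectral conditions on bucket means, like Lemma 5.5, appear in [DL22, DKP20, HLZ20]. Our proof by bounded differences follows the pattern of [Hop20, CFB19].
- The $d+1$ shifted grids of Section 4 come from computational geometry [Cha98].

To our knowledge, the score (1) and its analysis are new.

## 2 Techniques

Suppose we know a ball containing the mean, and rescale it to be the unit ball. Averaging samples in buckets gives points $z_1,\dots,z_k$ of small covariance. We want a convex, low-sensitivity function of a candidate $\theta$ that behaves like $k$ times its squared distance to the mean.

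**A first attempt.** Robust statistics suggests deleting a few points and measuring the spread of the others about $\theta$:
$$\min_{w\in[0,1]^k}\ \Big\|\sum_i w_i(z_i-\theta)(z_i-\theta)^\top\Big\|+\sum_i(1-w_i).$$
This has sensitivity $1$, but it is not convex. Already for $k=d=1$ it equals $\min\{(z_1-\theta)^2,1\}$.

**Moving the weights inside.** Instead of deleting a point, we move it toward the origin, so that its residual becomes $w_iz_i-\theta$. The residual is now linear in the pair $(w,\theta)$, which gives convexity. A point moved all the way lies within distance $1$ of every candidate, so the sensitivity is still constant. The same move neutralizes each outlier at constant cost.

This score locates the mean to within half the current radius. We therefore start from a ball of radius $\mathrm{poly}(d)$, found with a histogram, and halve it $T$ times.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. Logarithms are natural unless marked. Recall that $\|\sum_i a_ia_i^\top\|=\max_{\|v\|=1}\sum_i\langle v,a_i\rangle^2$.

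### 3.1 Privacy

Privacy parameters add under adaptive composition. In our convention, low scores are good.

**Fact 3.1 (Exponential mechanism [MT07]).** *Let $\pi$ have density proportional to $e^{-\lambda s}$ on a set $\mathcal H$, with respect to counting or Lebesgue measure $\mathrm{vol}$.*

1. *If $s$ changes pointwise by at most $\Delta$ between neighbors, then a draw from $\pi$ is $2\lambda\Delta$-DP.*
2. *If $s\le a$ on $H\subseteq\mathcal H$ and $s\ge a+g$ on $S\subseteq\mathcal H$, then $\pi(S)\le e^{-\lambda g}\,\mathrm{vol}(\mathcal H)/\mathrm{vol}(H)$.*

*Proof.* For the first claim, the weights and their total each change by a factor of at most $e^{\lambda\Delta}$. For the second, the total weight is at least $e^{-\lambda a}\mathrm{vol}(H)$, and that of $S$ is at most $e^{-\lambda(a+g)}\mathrm{vol}(\mathcal H)$. ∎

**Theorem 3.2 (Log-concave sampling [BST14, Lemma 6.5]; see also [MV22]).** *Given $\gamma>0$ and an evaluation oracle for a convex $L$-Lipschitz function $h:\mathbb B\to\mathbb R$, one can sample a point of $\mathbb B$ in time $\mathrm{poly}(d,L,1/\gamma)$ so that every event has probability within a factor $e^{\pm\gamma}$ of its probability under the density proportional to $e^{-h}$.*

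**Numerical precision.** Running times include a polynomial in the bit length of the input. As in [HKM22], we compute scores to polynomially many bits and treat them as exact. This is harmless because the sampler runs a polynomial-length Metropolis walk on a grid whose states all have stationary mass at least $2^{-\mathrm{poly}}$. Exponentially small evaluation errors change its law by an exponentially small amount, which is absorbed in $e^{\pm\gamma}$.

### 3.2 Concentration

**Fact 3.3 (Bounded differences [McD89]).** *If a function $\Phi$ of $k$ independent variables changes by at most $1$ when one variable changes, then $\Pr[\Phi>\mathbf E\Phi+u]\le e^{-2u^2/k}$ for all $u\ge0$.*

**Fact 3.4 (Matrix Chernoff [Tro15, Theorem 5.1.1]).** *If $A_1,\dots,A_k$ are independent positive semidefinite $d\times d$ matrices of norm at most $L$, then $\mathbf E\|\sum_iA_i\|\le(e-1)\|\sum_i\mathbf EA_i\|+L\log d$.*

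## 4 Coarse Estimation

From now on the parameters are those of Theorem 1.2. Accuracy claims refer to an $\eta$-corrupted sample from $D$. Claims about privacy and running time hold for every dataset.

**Theorem 4.1 (Coarse estimation).** *There is a polynomial-time $(\varepsilon/2)$-DP algorithm which, if $n\ge C(d\log R+\log(2/\beta))/\varepsilon$, outputs $c_0$ with $\|c_0-\mu\|\le12d^3$ with probability at least $1-\beta/2$.*

### 4.1 Algorithm

For $j=0,\dots,d$, let *grid $j$* be the partition of $\mathbb R^d$ into half-open cubes by the hyperplanes $x_\ell=8dq$, where $\ell\in[d]$ and $q\equiv j\pmod{d+1}$. Let $\mathcal H$ be the set of cubes, from all these grids, that meet $[-R,R]^d$. The cubes have side $8d(d+1)$, so $|\mathcal H|\le(d+1)(2R)^d\le(4R)^d$.

> **Algorithm 1.** Let $N(K)$ be the number of data points in the cube $K$. Choose $K\in\mathcal H$ with probability proportional to $e^{\varepsilon N(K)/4}$, and output its center $c_0$.

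### 4.2 Proof of Theorem 4.1

**Privacy analysis.** Apply Fact 3.1 with $s=-N$, $\Delta=1$, and $\lambda=\varepsilon/4$.

**Accuracy analysis.** Let $Q=\mu+(-4d,4d)^d$. By Chebyshev's inequality, a draw from $D$ misses $Q$ with probability at most $1/16$. By Fact 3.3, except with probability $e^{-n/128}$, at most $n/8$ clean samples miss $Q$. In that case at most $n/4$ data points miss $Q$ after corruption.

In each coordinate, $Q$ spans an open interval containing at most one multiple of $8d$. Hence at most $d$ of the $d+1$ grids cut $Q$, and some cube of $\mathcal H$ contains $Q$. That cube has $N\ge3n/4$, while cubes disjoint from $Q$ have $N\le n/4$.

By Fact 3.1, the chosen cube meets $Q$ except with probability $(4R)^de^{-\varepsilon n/8}$. When it does,
$$\|c_0-\mu\|\le\sqrt d\,\big(4d(d+1)+4d\big)\le12d^3.$$
For large $C$, the two failure probabilities sum to at most $\beta/2$.

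**Runtime analysis.** Split each weight as $1+(e^{\varepsilon N(K)/4}-1)$. This writes the distribution as an explicit mixture of two parts. One is uniform on $\mathcal H$, which is indexed by $d+1$ boxes of integer vectors. The other is supported on the at most $(d+1)n$ occupied cubes. Both can be sampled in polynomial time. ∎

## 5 Fine Estimation

**Theorem 5.1 (Fine estimation).** *There is a polynomial-time algorithm which takes the dataset and a point $c_0$, is $(\varepsilon/2)$-DP for each fixed $c_0$, and outputs $\hat\mu$ with the following guarantee. If $n\ge CT(d+\log(T/\beta))/(\alpha^2\varepsilon)$, then, even when $c_0$ depends on the data,*
$$\Pr\Big[\|c_0-\mu\|\le12d^3\ \text{ and }\ \|\hat\mu-\mu\|>\alpha+3000\sqrt\eta\Big]\le\beta/2.$$

Theorem 1.2 follows by running the two algorithms in order on the same data, using composition and a union bound.

### 5.1 Algorithm

For $z=(z_1,\dots,z_k)\in(\mathbb R^d)^k$ and $\theta\in\mathbb R^d$, define the score
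$$F_z(\theta)=\min_{w\in[0,1]^k}f_z(w,\theta),\qquad f_z(w,\theta)=\Big\|\sum_{i=1}^k(w_iz_i-\theta)(w_iz_i-\theta)^\top\Big\|+\sum_{i=1}^k(1-w_i).\tag{1}$$

> **Algorithm 2.** Let $\lambda=\varepsilon/(12T)$ and $r_t=12d^3/2^t$. For $t=0,\dots,T-1$:
>
> 1. Let $m=\lceil1000/r_t^2\rceil$ and $k=\lfloor n/m\rfloor$. Split the first $km$ data points into $k$ consecutive buckets of size $m$, with means $\bar X_1,\dots,\bar X_k$. Put $z_i=(\bar X_i-c_t)/r_t$.
> 2. Draw $\theta_t\in\mathbb B$ using Theorem 3.2 with $h=\lambda F_z$ and $\gamma=\lambda$.
> 3. Set $c_{t+1}=c_t+r_t\theta_t$.
>
> Output $\hat\mu=c_T$.

The choice of $T$ gives $r_T\le\alpha<r_{T-1}$.

### 5.2 Sensitivity, Convexity, and Lipschitzness

**Lemma 5.2.** *On $\mathbb B$, the score $F_z$ changes by at most $2$ when one $z_j$ is replaced. It is convex and $5k$-Lipschitz there, and it can be evaluated in polynomial time.*

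*Proof.* **Sensitivity.** Take an optimal $w$ and set $w_j=0$. This replaces one positive semidefinite summand by $\theta\theta^\top$, so the norm grows by at most $1$. The penalty also grows by at most $1$. The resulting value does not depend on $z_j$. Thus $F_{z'}(\theta)\le F_z(\theta)+2$ whenever $z'$ differs from $z$ only at $j$, and the reverse holds by symmetry.

**Convexity.** The first term of $f_z$ is the squared operator norm of the matrix with rows $w_iz_i-\theta$. That matrix is linear in $(w,\theta)$, so $f_z$ is jointly convex. Minimizing over $w\in[0,1]^k$ preserves convexity.

**Lipschitzness.** Taking $w=0$ shows that $0\le F_z\le5k$ on $2\mathbb B$. For distinct $\theta,\theta'\in\mathbb B$, extend the segment from $\theta$ to $\theta'$ by one unit of length, reaching $\theta''\in2\mathbb B$. By convexity,
$$\frac{F_z(\theta')-F_z(\theta)}{\|\theta'-\theta\|}\le F_z(\theta'')-F_z(\theta')\le5k.$$

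**Evaluation.** We are minimizing an efficiently computable convex function over a cube. The ellipsoid method does this deterministically, in time polynomial in the input length and the number of bits requested [GLS88]. ∎

### 5.3 Accuracy Analysis of One Round

The only property of the data that we need is that, after centering at the true mean, most points have small second moment. For $y\in(\mathbb R^d)^k$ we measure this by
$$\Phi(y)=\min_{G\subseteq[k]}\ \Big\|\sum_{i\in G}y_iy_i^\top\Big\|+(k-|G|).$$
This quantity appears only in the analysis.

**Lemma 5.3 (The score tracks squared distance).** *Let $\nu\in\mathbb B$ and $z_i=\nu+y_i$. For every $\theta\in\mathbb B$,*
$$\frac{k\|\theta-\nu\|^2-4\Phi(y)}{3}\ \le\ F_z(\theta)\ \le\ 2k\|\theta-\nu\|^2+2\Phi(y).$$

*Proof.* Let $G$ attain $\Phi(y)=M+b$, where $M=\|\sum_{i\in G}y_iy_i^\top\|$ and $b=k-|G|$. Put $\delta=\|\theta-\nu\|\le2$.

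For the upper bound, let $w$ be the indicator of $G$. The residual $w_iz_i-\theta$ is $y_i+(\nu-\theta)$ on $G$, and $-\theta$ elsewhere. So every unit vector $v$ has $\sum_i\langle v,w_iz_i-\theta\rangle^2\le2M+2k\delta^2+b$. The penalty adds another $b$.

For the lower bound, let $w$ be optimal, and let $v$ be a unit vector with $\langle v,\nu-\theta\rangle=\delta$. For each $i$,
$$\nu-\theta=(w_iz_i-\theta)+(1-w_i)\nu-w_iy_i.\tag{2}$$
Take the inner product with $v$ and square. Since $\|\nu\|\le1$ and $0\le w_i\le1$, Cauchy–Schwarz gives
$$\delta^2\le3\Big(\langle v,w_iz_i-\theta\rangle^2+(1-w_i)+\langle v,y_i\rangle^2\Big).$$
Summing over $G$ yields $|G|\delta^2\le3F_z(\theta)+3M$. Adding $b\delta^2\le4b$ yields $k\delta^2\le3F_z(\theta)+4\Phi(y)$. ∎

**Corollary 5.4 (Halving).** *Suppose also that $\Phi(y)\le k/100$. Under the density proportional to $e^{-\lambda F_z}$ on $\mathbb B$,*
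$$\Pr\big[\|\theta-\nu\|>1/2\big]\le20^de^{-0.03\lambda k}.$$

*Proof.* If $\|\theta-\nu\|>1/2$, Lemma 5.3 gives $F_z(\theta)\ge0.07k$. The ball $H=0.95\nu+0.05\,\mathbb B$ lies in $\mathbb B$ and has relative volume $20^{-d}$. Its points are within $0.1$ of $\nu$, so Lemma 5.3 gives $F_z\le0.04k$ on $H$. Apply Fact 3.1. ∎

### 5.4 Concentration and Robustness

**Lemma 5.5.** *Let $y_1,\dots,y_k$ be independent with $\mathbf Ey_iy_i^\top\preceq I/1000$, and let $k\ge500\,d\log d$. With probability at least $1-e^{-k/125000}$, every $y'$ that differs from $y$ in at most $0.003k$ entries has $\Phi(y')\le k/100$.*

*Proof.* Consider $G=\{i:\|y_i\|^2\le d\}$. Markov's inequality gives $\mathbf E(k-|G|)\le k/1000$. Applying Fact 3.4 to the matrices $y_iy_i^\top\mathbf 1[\|y_i\|^2\le d]$, we get
$$\mathbf E\Phi(y)\le\frac{(e-1)k}{1000}+d\log d+\frac{k}{1000}\le0.005k.$$
Replacing one entry changes $\Phi$ by at most $1$, because its index can be dropped from an optimal set. By Fact 3.3, $\Phi(y)\le0.007k$ except with probability $e^{-k/125000}$. By the same one-entry bound, $\Phi(y')\le\Phi(y)+0.003k$. ∎

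### 5.5 Proof of Theorem 5.1

**Privacy and runtime analysis.** Given $c_t$, one data point affects at most one $z_i$. By Lemma 5.2 and Fact 3.1, an exact draw in round $t$ would be $4\lambda$-DP. The sampler's error costs a factor $e^\lambda$ on each of the two neighboring datasets, so the round is $6\lambda$-DP. The total is $6\lambda T=\varepsilon/2$. Each round takes polynomial time by Lemma 5.2 and Theorem 3.2.

**Accuracy analysis.** Let $\tau$ be the least $t$ such that $t=T$ or $r_t<1000\sqrt\eta$. Fix a round $t<\tau$. Since $r_t>\alpha$, we have $m\le1001/\alpha^2\le n$, and hence
$$k\ge\frac n{2m}\ge\frac{C}{2002}\cdot\frac{T(d+\log(T/\beta))}{\varepsilon}.\tag{3}$$
As $T\ge\log d$, this is at least $500\,d\log d$ for large $C$.

Put $y_i=(\bar X_i-\mu)/r_t$. Before corruption these vectors are independent, with $\mathbf Ey_iy_i^\top\preceq I/(mr_t^2)\preceq I/1000$. Because $\eta\le1/2000$ and $r_t\ge1000\sqrt\eta$, the number of corrupted buckets is at most
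$$\eta n\le2\eta mk\le2\eta\,(1+1000/r_t^2)\,k\le0.003k.$$
By Lemma 5.5, the corrupted vectors satisfy $\Phi(y)\le k/100$ except with probability $e^{-k/125000}$. This event does not involve $c_t$, so reusing the data across rounds causes no difficulty.

Now fix a dataset in this event and a history with $\|c_t-\mu\|\le r_t$. Then $\nu=(\mu-c_t)/r_t$ lies in $\mathbb B$, and $z_i=\nu+y_i$. By Corollary 5.4 and Theorem 3.2,
$$\|c_{t+1}-\mu\|=r_t\|\theta_t-\nu\|\le r_{t+1}$$
except with probability $e^\lambda20^de^{-0.03\lambda k}$.

Since $\lambda=\varepsilon/(12T)$, inequality (3) shows that the two failure probabilities for this round sum to at most $\beta/(2T)$ for large $C$. Take a union bound over $t<\tau$. Except with probability $\beta/2$, the condition $\|c_0-\mu\|\le r_0$ then implies $\|c_\tau-\mu\|\le r_\tau$.

If $\tau=T$, the error is at most $r_T\le\alpha$. Otherwise each remaining round $t$ moves the center by at most $r_t$, whatever the data, so
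$$\|\hat\mu-\mu\|\le r_\tau+\sum_{t\ge\tau}r_t\le3r_\tau<3000\sqrt\eta.$$
This proves Theorem 5.1, and with it Theorem 1.2. ∎
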